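# Semiconvexity of the Bilateral Minimal Time Function: How Far Linearity can be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nour proved that, for every compact convex control set $U$, the bilateral minimal time function of $\dot x\in Ax+U$ has a locally $\varphi_0$-convex epigraph at off-diagonal pairs with small-time local controllability near an endpoint. We find all multifunctions that can replace $Ax$ in this statement. Among the locally Lipschitz multifunctions on $\mathbb R^n$, $n\ge2$, with compact convex values and linear growth, they are exactly those of the form $\{Ax+\lambda x+u:(\lambda,u)\in K\}$ with $K$ compact and convex. They are also exactly those whose flow preserves convexity. For $n\ge3$ we give, for every $A$, arbitrarily small Lipschitz perturbations of $Ax$ whose bilateral minimal time function is semiconvex on no open set when $U$ is Baire generic.

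*Keywords:* Bilateral minimal time function, differential inclusion, $\varphi$-convexity, semiconvexity, attainable sets, proximal analysis

## 1. Introduction

Let $G$ be a multifunction from $\mathbb R^n$ to $\mathbb R^n$, $n\geq 2$. A *trajectory* of $G$ is an absolutely continuous solution of
$$\dot x(t)\in G(x(t))\quad\text{a.e.}$$
All our multifunctions satisfy the usual standing hypotheses:

**(SH)** The values are nonempty, compact and convex, the multifunction is locally Lipschitz, and there is $\gamma>0$ such that $\|v\|\le\gamma(1+\|x\|)$ for all $x$ and all $v\in G(x)$.

The *bilateral minimal time function* $T_G(\alpha,\beta)$, introduced by Clarke and Nour [6], is the least time in which a trajectory goes from $\alpha$ to $\beta$. We write $\mathcal R_G$ for the set of pairs where it is finite. The multifunction $G$ is *small-time locally controllable* (STLC) at $x$ if $x\in\operatorname{int}\{y:T_G(y,x)<t\}$ for every $t>0$.

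For linear systems with a fixed convex target, Cannarsa and Sinestrari [2] proved that the minimal time function is semiconvex under Petrov's condition. Colombo, Marigonda and Wolenski [8] proved that its epigraph is $\varphi$-convex when it is continuous. Nour [15, 16] treated the bilateral case and obtained the following.

**Theorem 1.1** ([16, Theorem 1.2]). *Let $G(x)=Ax+U$ with $U$ compact and convex, and let $(\alpha,\beta)\in\mathcal R_G$, $\alpha\ne\beta$. If $G$ and $-G$ are STLC at all points near $\alpha$, or at all points near $\beta$, then the epigraph of $T_G$ is $\varphi_0$-convex near $(\alpha,\beta)$.*

Several results of this kind are known for nonlinear systems. Colombo and K. T. Nguyen [9] obtained one near the origin for planar control-affine systems with normal linearization. L. V. Nguyen [13] obtained one in any dimension, assuming uniformly $\varphi_0$-convex sublevel sets. Chamoun and Nour [3] gave a nonlinear extension of Theorem 1.1. In the other direction there are individual counterexamples, such as $\dot x^1=-(x^2)^2+u^1$, $\dot x^2=u^2$, $|u^i|\le1$, whose attainable sets have inward corners; see [2, 9].

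Theorem 1.1 places no restriction on the shape of $U$, and we ask which multifunctions $F$ can replace $Ax$ in it. We say that $F$ is of *homothetic type* if
$$F(x)=\{Ax+\lambda x+u:(\lambda,u)\in K\} \tag{1}$$
for a matrix $A$ and a nonempty compact convex set $K\subset\mathbb R\times\mathbb R^n$. Such a system is linear except for one additional control $\lambda$, which dilates the state. Our main result says that this is the only extension possible.

**Theorem 1.2.** *Let $n\ge2$ and let $F$ satisfy (SH). The following assertions are equivalent.*

*(a) For every nonempty compact convex set $U$, Theorem 1.1 holds with $G=F+U$.*

*(b) If $U$ is a cross-polytope centered at $0$, $G=F+U$, $(\alpha,\beta)\in\mathcal R_G$, $\alpha\neq\beta$ and $0\in\operatorname{int}G(\alpha)\cap\operatorname{int}G(\beta)$, then $T_G(\alpha,\cdot)$ has a proximal subgradient at $\beta$.*

*(c) The set attainable by $F$ from any compact convex set, at any given time, is convex.*

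*(d) $F$ is of homothetic type.*

If (1) is single-valued, then $K$ is a point. So *every non-affine locally Lipschitz drift $f$ of linear growth yields a counterexample $\dot x\in f(x)+U$ to Theorem 1.1*. The counterexample has a polytope as control set, satisfies Petrov's condition at both endpoints, and has arbitrarily small minimal time. For systems of homothetic type we prove more than (a): $T_G$ is semiconvex near the pairs in question, and the subdifferential formula of [16] has an exact analogue (Theorem 3.1).

The control sets used for (b) are very elongated, and the failure is detected at one pair. One might hope that a weaker statement survives, for instance for $U$ close to a ball, for nearby endpoints, or almost everywhere. Our second result rules this out. Let $H_F(x,p):=\max_{v\in F(x)}\langle p,v\rangle$, and let $\mathcal K$ be the complete metric space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff distance.

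**Theorem 1.3.** *Let $F$ satisfy (SH), with $H=H_F$ of class $C^\infty$ on $\{p\ne0\}$. Assume that for a dense set of pairs $(x,p)$:*

**(N)** *$p$ and $H_x(x,p)$ are linearly independent, and $\langle H_{xx}(x,p)v,v\rangle>0$ for some $v$ orthogonal to both.*

*Then, for all $U$ in a residual subset of $\mathcal K$, the function $T_{F+U}$ is semiconvex on no nonempty open set, and its epigraph is $\varphi_0$-convex near no interior point of $\mathcal R_{F+U}$.*

**Corollary 1.4.** *For every $\delta>0$, the conclusion of Theorem 1.3 holds for*

*(i) $F(x)=Ax+\delta\sqrt{1+\|x\|^2}\,\bar B$, where $n\ge3$, $A$ is arbitrary and $\bar B$ is the closed unit ball;*

*(ii) the bounded analytic drift $F(x)=\{\delta\arctan(x^1+x^2x^3)\,e_4\}$, where $n\ge4$.*

In (ii), if $U\supset2\delta\bar B$, then Petrov's condition holds everywhere and $T_{F+U}$ is finite and locally Lipschitz on $\mathbb R^{2n}$. So the failure has nothing to do with controllability. Condition (N) requires $n\ge3$, and we make no claim of this type in the plane.

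Both theorems depend on the behavior of $H_F(\cdot,p)$ along lines orthogonal to $p$. If it is not concave on one of them, a control set that is very long in that direction reduces the minimal time problem to an explicit one-dimensional problem whose optimizer jumps. If it is concave on all of them, a rigidity argument gives (1).

Some related ideas should be mentioned. Convexity of attainable sets for special bilinear systems goes back to Brockett [1], and sufficient conditions for evolution equations to preserve convexity are a classical subject [10, 12]. We have not found the classification (c) $\Leftrightarrow$ (d) in that literature. Theorem 1.3 is similar in spirit to Zamfirescu's theorem on geodesics of generic convex surfaces [20], although here $H_F$ is fixed and smooth and only the constant set $U$ is generic. Its proof uses oscillating variations of the kind due to Goh [11].

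Section 2 collects notation and standard facts. Section 3 treats systems of homothetic type. Theorem 1.2 is proved in Section 4, and Theorem 1.3 and Corollary 1.4 in Section 5.

## 2. Preliminaries

### 2.1. General notations

Coordinates are written as superscripts, and $e_1,\dots,e_n$ is the corresponding orthonormal basis. The support function of a compact convex set $S$ is $\sigma_S(p):=\max_{s\in S}\langle p,s\rangle$, and $N_S(x)$ is the normal cone of convex analysis. The distance and the projection to $S$ are $d_S$ and $\operatorname{proj}_S$. We drop the subscript from $T_G$ and $H_G$ when the multifunction is clear.

### 2.2. Nonsmooth analysis

We follow [5]. A vector $\zeta$ belongs to the *proximal subdifferential* $\partial_Pf(x)$ if, for some $C$,
$$f(y)\ge f(x)+\langle\zeta,y-x\rangle-C\|y-x\|^2\quad\text{for all $y$ near }x .$$
A closed set $S$ is *$\varphi_0$-convex* if $\langle\zeta,y-x\rangle\le\varphi_0\|\zeta\|\|y-x\|^2$ for all $x,y\in S$ and all proximal normals $\zeta$ to $S$ at $x$. As in [16], an epigraph is $\varphi_0$-convex *near* a point if this inequality holds, with some constant, for the epigraph of the restriction to a neighborhood. A finite function $f$ is *semiconvex* on an open set if locally $f+C\|\cdot\|^2$ is convex for some $C$. We use three known facts.

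**(F1)** If $f$ is Lipschitz near $x$, then its epigraph is $\varphi_0$-convex near $x$ if and only if $f$ is semiconvex near $x$ [7].

**(F2)** If $f$ is finite and lower semicontinuous on an open set and has a $\varphi_0$-convex epigraph there, then $f$ is semiconvex near almost every point of that set [7, Theorem 5.1].

**(F3)** A semiconvex function is locally Lipschitz and has nonempty proximal subdifferentials. If they are all singletons, it is $C^1$. If $C^1$ functions with a common semiconvexity constant converge pointwise to a $C^1$ function, then they and their gradients converge locally uniformly [17, Sections 10, 23 and 25].

### 2.3. Control theory

Let $\mathcal A^\alpha(t)$ be the set attainable from $\alpha$ at time exactly $t$. The following are standard consequences of (SH); see [5, Chapter 4].

**(P1)** If $U_i\to U$ in $\mathcal K$, then any sequence of trajectories of $F+U_i$ with bounded initial points and bounded durations has a subsequence converging uniformly to a trajectory of $F+U$. In particular $T$ is lower semicontinuous, it is attained when finite, and $\mathcal A^\alpha(t)$ is compact.

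**(P2)** Let $x(\cdot)$ be a Lipschitz arc with $d_{G(x(t))}(\dot x(t))\le\nu$ a.e. From any initial point, the equation $\dot y=\operatorname{proj}_{G(y)}(\dot x(t))$ has a solution. This is a trajectory of $G$ with $\|\dot y-\dot x\|\le\nu+L\|y-x\|$, where $L$ is a Lipschitz constant of $G$ on a set containing both arcs.

If $0\in\operatorname{int}G(\beta)$ (Petrov's condition), then motion along segments gives $T(x,y)\le C\|x-y\|$ for $x,y$ near $\beta$. Hence $G$ and $-G$ are STLC near $\beta$. The next lemma is from [15].

**Lemma 2.1.** *If $(\alpha,\beta)\in\mathcal R_G$ and $0\in\operatorname{int}G(\alpha)\cup\operatorname{int}G(\beta)$, then $T$ is Lipschitz near $(\alpha,\beta)$.*

*Proof.* Replacing $G$ by $-G$ if necessary, assume $0\in\operatorname{int}G(\beta)$. Take $(\alpha',\beta')$ and $(\alpha'',\beta'')$ near $(\alpha,\beta)$ with $T(\alpha',\beta')\le T(\alpha,\beta)+1$. By (P2), a trajectory from $\alpha''$ comes within $C\|\alpha''-\alpha'\|$ of $\beta'$ at time $T(\alpha',\beta')$. Continuing along a segment gives
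$$T(\alpha'',\beta'')\le T(\alpha',\beta')+C'(\|\alpha''-\alpha'\|+\|\beta''-\beta'\|).$$
The choice $(\alpha',\beta')=(\alpha,\beta)$ shows that the bound assumed on $T(\alpha',\beta')$ holds in a whole neighborhood. $\square$

We also need a version, along the whole trajectory, of the Hamilton–Jacobi identity of [19].

**Lemma 2.2.** *Let $r=T(\alpha,\beta)\in(0,\infty)$, and let $\theta$ be a proximal subgradient of $T(\alpha,\cdot)$ at $\beta$. Let $x(\cdot)$ be any optimal trajectory from $\alpha$ to $\beta$, let $G$ be $L$-Lipschitz near its range, and put $\eta(t):=e^{L(r-t)}-1$. Then*
$$\langle\theta,w\rangle\le1+\eta(t)\|\theta\|\|w\|\quad\text{for all }t\in[0,r],\ w\in G(x(t)), \tag{2}$$
$$\langle\theta,\dot x(t)\rangle\ge1-\eta(t)\|\theta\|\|\dot x(t)\|\quad\text{for a.e. }t. \tag{3}$$
*In particular $H(\beta,\theta)=1$.*

*Proof.* Suppose that $x(t)+d$, with $d$ small, is reached from $\alpha$ at time $t+h$. By (P2) and Gronwall's lemma, it can be steered in time $r-t$ to a point $\beta+d+e$ with $\|e\|\le\eta(t)\|d\|$. The subgradient inequality then gives
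$$\langle\theta,d\rangle\le h+\eta(t)\|\theta\|\|d\|+O(\|d\|^2).$$
For (2), take $h=\delta>0$ and $d=\delta w+O(\delta^2)$, which (P2) allows. For (3), take $h=-\delta$ and $d=x(t-\delta)-x(t)$. In both cases divide by $\delta$ and let $\delta\downarrow0$. The last assertion follows from (2) at $t=r$ and from (3) as $t\uparrow r$. $\square$

## 3. Systems of homothetic type

In this section $G$ has the form (1) and $k:=\sigma_K$, so that
$$H(x,p)=\langle p,Ax\rangle+k(\langle p,x\rangle,p). \tag{4}$$
Every trajectory is generated by a measurable control $(\lambda(t),u(t))\in K$.

**Theorem 3.1.** *Let $r=T(\alpha,\beta)\in(0,\infty)$.*

*(a) A vector $(\zeta,\theta)$ belongs to $\partial_PT(\alpha,\beta)$ if and only if*
$$\theta\in N_{\mathcal A^\alpha(r)}(\beta),\qquad H(\beta,\theta)=1,\qquad \zeta=-\frac{e^{A^Tr}\theta}{H(\alpha,e^{A^Tr}\theta)} .$$
*The first two conditions imply that the denominator is positive.*

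*(b) If $G$ is STLC at all points near $\alpha$, or at all points near $\beta$, then $T$ is semiconvex near $(\alpha,\beta)$.*

For linear systems the denominator equals $1$, and (a) is the formula of [16, Theorem 3.1]. Formulas for general inclusions, in terms of normals to the sublevel sets of $T$, are in [14, 15]. We need three lemmas.

**Lemma 3.2.** *The set attainable from a convex set at a given time is convex.*

*Proof.* Let $x_0,x_1$ be trajectories with controls $(\lambda_i,u_i)$. For $c_0,c_1>0$ put
$$m_i(t):=c_i\exp\Big(-\int_0^t\lambda_i\Big),\qquad m:=m_0+m_1,\qquad (x,\lambda,u):=\sum_i\frac{m_i}{m}(x_i,\lambda_i,u_i).$$
Then $(\lambda,u)\in K$, $\dot m=-\lambda m$, and $\frac{d}{dt}(mx)=m(Ax+u)$. Hence $\dot x=Ax+\lambda x+u$. The point $x(0)$ lies between $x_0(0)$ and $x_1(0)$, and the constants $c_i$ can be chosen to give any positive weights at the final time. $\square$

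**Lemma 3.3.** *If $G$ is STLC at all points near $\alpha$, then $0\in\operatorname{int}G(\alpha)$.*

*Proof.* If $H(x,p)<0$, then $\langle p,\cdot\rangle$ decreases along trajectories near $x$, so $G$ is not STLC at $x$. Thus $H(x,\cdot)\ge0$ for all $x$ near $\alpha$.

Suppose that $H(\alpha,p)=0$ for some $p\ne0$. By (4), $H(\cdot,p)$ is affine on $\alpha+p^\perp$. It has a local minimum at $\alpha$, so it vanishes on this hyperplane. Therefore $H(x,p)\le C|\langle p,x-\alpha\rangle|$. By Gronwall's lemma, no point with $\langle p,x-\alpha\rangle<0$ can be steered to $\alpha$, a contradiction. $\square$

In the linear case this shows that the hypothesis of Theorem 1.1 is equivalent to Petrov's condition at an endpoint, which is the hypothesis of [15, Corollary 4.8].

**Lemma 3.4.** *Let $x(\cdot)$ be an optimal trajectory from $\alpha$ to $\beta$ with control $(\lambda,u)$. Put $\mu:=\exp\int_0^r\lambda$, and let $\theta\in N_{\mathcal A^\alpha(r)}(\beta)$.*

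*(i) $H(\beta,\theta)=\mu H(\alpha,e^{A^Tr}\theta)$.*

*(ii) Assume $H(\beta,\theta)=1$ and put $\zeta:=-\mu e^{A^Tr}\theta$. There are $C,\kappa>0$ such that, with $\Delta:=(\alpha'-\alpha,\beta'-\beta)$,*
$$T(\alpha',\beta')\ge r+\langle(\zeta,\theta),\Delta\rangle-C\|\Delta\|^2$$
*whenever $\|\Delta\|\le\kappa$ and $|T(\alpha',\beta')-r|\le\kappa$. These constants depend only on $A$, $K$ and an upper bound for $r$, $\|\alpha\|$, $\|\theta\|$.*

*Proof.* For $t\in\mathbb R$ let $p(t):=e^{A^T(r-t)}\theta$, and let $s(\cdot)$ solve $\dot s=k(s,p)$, $s(0)=\langle p(0),\alpha\rangle$. Put
$$\ell(t,y):=\langle p(t),y\rangle-s(t).$$
The gradient of $\ell$ is locally Lipschitz, and by (4), $\partial_t\ell(t,y)=-H(y,p(t))$ wherever $\ell(t,y)=0$. Along a trajectory $y(\cdot)$ with control $(\lambda',u')$,
$$\frac d{dt}\ell(t,y(t))=\lambda'\ell(t,y(t))-g(t),\qquad g:=k(s,p)-\lambda's-\langle p,u'\rangle\ge0. \tag{5}$$

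(i) Choose a measurable control for which $g\equiv0$. Its trajectory from $\alpha$ has $\ell(r,y(r))=0$. Since $\theta$ is normal to $\mathcal A^\alpha(r)$ at $\beta$, we get $\ell(r,\beta)\ge0$. Now (5), applied to $x(\cdot)$, forces $g=0$ a.e. and $\ell(t,x(t))\equiv0$.

So for a.e. $t_0$, the nonnegative function $k(s(t),p(t))-\lambda(t_0)s(t)-\langle p(t),u(t_0)\rangle$ vanishes at $t=t_0$. Differentiating there gives
$$\frac d{dt}k(s,p)=\lambda k(s,p)-\langle p,Au\rangle\quad\text{a.e.}$$
Also $\frac d{dt}\langle p,Ax\rangle=\lambda\langle p,Ax\rangle+\langle p,Au\rangle$. Adding the two, we see that $E(t):=H(x(t),p(t))$ satisfies $\dot E=\lambda E$. This proves (i).

(ii) We have $\ell(0,\alpha)=0$ and $\nabla\ell(0,\alpha)=-\mu^{-1}(1,\zeta)$. Put
$$\tau:=-\langle\zeta,\alpha'-\alpha\rangle+C_1\|\alpha'-\alpha\|^2 .$$
By Taylor's formula, $\ell(\tau,\alpha')\le0$ if $C_1$ is large and $\kappa$ is then taken small. Start an optimal trajectory from $\alpha'$ to $\beta'$ at time $\tau$. By (5), $\ell(r+h,\beta')\le0$, where $h:=\tau+T(\alpha',\beta')-r$. Since $\ell(r,\beta)=0$ and $\nabla\ell(r,\beta)=(-1,\theta)$, we obtain
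$$h\ge\langle\theta,\beta'-\beta\rangle-C_2(h^2+\|\Delta\|^2).$$
For small $\kappa$ we have $C_2|h|\le\frac12$, and the inequality gives $h\ge-C_3\|\Delta\|$. Hence either $h\ge\|\theta\|\|\Delta\|$ or $|h|=O(\|\Delta\|)$. In both cases $h\ge\langle\theta,\beta'-\beta\rangle-C_4\|\Delta\|^2$. Substituting the definitions of $h$ and $\tau$ proves (ii). $\square$

*Proof of Theorem 3.1.* (a) Sufficiency follows from Lemma 3.4. Indeed, $T>r-\kappa$ near $(\alpha,\beta)$ by lower semicontinuity, and the subgradient inequality is trivial at nearby pairs where $T>r+\kappa$.

Conversely, let $(\zeta,\theta)\in\partial_PT(\alpha,\beta)$. Since $T(\alpha,\cdot)\le r$ on the convex set $\mathcal A^\alpha(r)$, we have $\theta\in N_{\mathcal A^\alpha(r)}(\beta)$. Lemma 2.2 gives $H(\beta,\theta)=1$. Using the optimal control from $\alpha+d$ shows that $T(\alpha+d,\beta+\mu e^{Ar}d)\le r$ for all $d$. Hence $\zeta=-\mu e^{A^Tr}\theta$, and Lemma 3.4(i) identifies $\mu$.

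(b) By Lemmas 3.3 and 2.1, $T$ is Lipschitz and positive near $(\alpha,\beta)$. Let $(\alpha',\beta')$ be a nearby pair and $r':=T(\alpha',\beta')$. For $t<r'$, separate $\beta'$ from the compact convex set $\mathcal A^{\alpha'}(t)$ by a unit vector. Letting $t\uparrow r'$ along a subsequence gives a unit vector $\theta\in N_{\mathcal A^{\alpha'}(r')}(\beta')$.

Petrov's condition at one endpoint and Lemma 3.4(i) give $H(\beta',\theta)\ge c>0$, with $c$ independent of the pair. Apply Lemma 3.4(ii) to $\theta/H(\beta',\theta)$. On a small ball around $(\alpha,\beta)$, every point then has a subgradient inequality that holds on the whole ball with one constant $C$. So $T+C\|\cdot\|^2$ is convex on that ball. $\square$

**Remark 3.5.** The proof in [16] uses the local convexity of the sublevel sets of $T$ in $\mathbb R^{2n}$, which can fail here. For $G(x)=\{\lambda x+u:|\lambda|\le1,\ \|u\|\le1\}$ and $a,b>0$, we have $T(-ae_1,be_1)=\log\big((1+a)(1+b)\big)$. The sublevel sets of this function of $(a,b)$ are not locally convex.

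## 4. Proof of the main result

Theorem 1.2 will follow from Section 3 and two propositions about the condition

**(C)** For every $p$, the function $H_F(\cdot,p)$ is concave on every line orthogonal to $p$.

**Proposition 4.1.** *Let $F$ satisfy (SH) but not (C). There are orthonormal coordinates and $\rho>0$ with the following property. Put*
$$U_\varepsilon:=\Big\{u:\ \frac{|u^1|}\rho+\varepsilon|u^2|+\sqrt\varepsilon\sum_{j\ge3}|u^j|\le1\Big\},\qquad G_\varepsilon:=F+U_\varepsilon,\qquad T_\varepsilon:=T_{G_\varepsilon}.$$
*For every small $\varepsilon>0$ there are $\alpha\ne\beta$ such that $0\in\operatorname{int}G_\varepsilon(\alpha)\cap\operatorname{int}G_\varepsilon(\beta)$, $T_\varepsilon(\alpha,\beta)=O(\varepsilon)$, and $T_\varepsilon(\alpha,\cdot)$ has no proximal subgradient at $\beta$.*

**Proposition 4.2.** *If $n\ge2$ and $F$ satisfies (SH) and (C), then $F$ is of homothetic type.*

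### 4.1. The counterexample

*Proof of Proposition 4.1.* Choose coordinates so that $W(y):=H_F(ye_2,e_1)$ is not concave. Then there are a compact interval and an affine function $l$, which we may take with nonzero slope, such that $W-l$ is smaller at some interior point than at both endpoints. For small $\kappa>0$, the function $W(y)-l(y)-\kappa y^2$ also has an interior minimum. After translating the origin, and replacing $e_2$ by $-e_2$ if necessary, we therefore have
$$W(y)\ge W(0)+my+\kappa y^2\quad\text{for $y$ near }0,\qquad m,\kappa>0. \tag{6}$$

Let $M$ bound $F$ on $2\bar B$, let $L_0$ be a Lipschitz constant of $W$ on $[-1,1]$, and fix
$$\rho>\max\{4M,\ mL_0/(2\kappa)\}.$$
For small $\varepsilon$ we have $U_\varepsilon\supset\frac\rho2\bar B$. Hence $-F(x)\subset\frac12U_\varepsilon$ on $2\bar B$, and
$$G_\varepsilon(x)\supset\tfrac12U_\varepsilon\quad\text{for all }x\in2\bar B. \tag{7}$$

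We first solve a limit problem. For $|a|\le1$ and $\tau\ge0$, a *loop* is a 1-Lipschitz function $y:[0,\tau]\to\mathbb R$ with $y(0)=y(\tau)=a$. Put
$$J(y):=\int_0^\tau\big[W(y)+\rho(1-|\dot y|)\big]\,ds,\qquad S(a,\tau):=\sup_yJ(y).$$
For $2|z-a|\le\tau$, let $y^z$ be the loop that goes to $z$ at unit speed, waits there, and returns at unit speed. Writing $[a,z]$ for the unoriented segment, we have
$$J(y^z)=(\tau-2|z-a|)(W(z)+\rho)+2\int_{[a,z]}W. \tag{8}$$
Fix $\tau_*>\max\{1,2\rho/m\}$. Let $\Pi$ be the polygonal path in the $(a,\tau)$-plane through $(-1,1)$, $(-1,\tau_*)$, $(1,\tau_*)$, $(1,1)$, in this order.

**Lemma 4.3.** *(i) The supremum $S$ is attained, continuous and strictly increasing in $\tau$, with $S(a,0)=0$.*

*(ii) For $\tau>0$, every maximizing loop is of the form $y^z$, with $2|z-a|<\tau$ and $W<W(z)$ on $[a,z]\setminus\{z\}$.*

*(iii) If $(a,\tau)\in\Pi$, then $z\ne0$ in (ii).*

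*Proof.* Given a loop $y$, consider the points of its range at which $W$ is largest, and let $z$ be one nearest to $a$. Then
$$J(y)=\tau(W(z)+\rho)-\int_0^\tau(W(z)-W(y))(1-|\dot y|)\,ds-\int_0^\tau(W(z)-W(y)+\rho)|\dot y|\,ds .$$
The first integral is nonnegative. The second is at least $2\int_{[a,z]}(W(z)-W+\rho)$, with equality only if $y$ moves monotonically to $z$ and monotonically back. Thus $J(y)\le J(y^z)$. Equality also forces $|\dot y|=1$ a.e. on $\{y\ne z\}$, so it holds only for $y=y^z$.

Attainment and continuity now follow from (8). Additional waiting at $a$ increases $J$ at the rate $W(a)+\rho>0$, which gives (i). If $2|z-a|=\tau>0$, then moving $z$ towards $a$ by $\delta$ increases (8) by $2\rho\delta+O(\delta^2)$. This completes (ii).

Suppose that $y^0$ is maximizing. The case $a>0$ is excluded by (ii), because (6) gives $W(y)>W(0)$ for small $y>0$. So let $a\le0$, and put $w:=\tau-2|a|>0$. For small $z$ with $z\ge a$, (8) and (6) give
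$$J(y^z)-J(y^0)=w(W(z)-W(0))-2\rho z-2\int_0^z(W(z)-W(y))\,dy\ \ge\ (wm-2\rho)z+(w\kappa-L_0)z^2 .$$
If $a=0$, then $w=\tau_*>2\rho/m$, and the right side is positive for small $z>0$. If $a<0$, both signs of $z$ are allowed, so maximality requires $wm=2\rho$ and $w\kappa\le L_0$. This contradicts the choice of $\rho$. $\square$

To $\pi=(a,\tau)\in\Pi$ we associate the distinct points
$$\alpha(\pi):=ae_2,\qquad\beta_\varepsilon(\pi):=ae_2+\varepsilon S(\pi)e_1 .$$
By (7), for small $\varepsilon$, Petrov's condition holds at both points and the minimal time between them is at most $2\varepsilon S(\pi)/\rho$.

**Lemma 4.4.** *Let $\varepsilon_i\to0$ and $\pi_i\to\pi=(a,\tau)$ in $\Pi$. Let $x_i$ be optimal for $G_{\varepsilon_i}$ from $\alpha(\pi_i)$ to $\beta_{\varepsilon_i}(\pi_i)$, with duration $\varepsilon_ir_i$. Evaluate $x_i$ and $\dot x_i$ at $t=\varepsilon_is$, and regard them as functions of $s$.*

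*Then $r_i\to\tau$ and, along a subsequence, $x_i\to ye_2$ uniformly, where $y$ is a maximizing loop for $\pi$. Moreover, weakly\* in $L^\infty(0,\tau)$,*
$$\dot x_i^1\rightharpoonup W(y)+\rho(1-|\dot y|),\qquad\varepsilon_i\dot x_i^2\rightharpoonup\dot y,\qquad\varepsilon_i\|\dot x_i\|\rightharpoonup|\dot y|,$$
*and $\sqrt{\varepsilon_i}\,\dot x_i^j\to0$ in $L^1$ for $j\ge3$.*

*Proof.* By linear growth and Gronwall's lemma, all trajectories of $G_\varepsilon$ that start in $\bar B$ and have duration $O(\varepsilon)$ stay in a fixed ball. There $F$ is bounded and Lipschitz.

We first bound $r_i$ from above. Take a maximizing loop $\bar y$ for $\pi$ and a measurable $f(s)\in F(\bar y(s)e_2)$ with $f^1=W(\bar y)$. From $\alpha(\pi_i)$, solve
$$\dot x=\operatorname{proj}_{F(x)}f(s)+\rho(1-|\dot{\bar y}(s)|)e_1+\varepsilon_i^{-1}\dot{\bar y}(s)e_2,\qquad s=t/\varepsilon_i\in[0,\tau].$$
This is a trajectory of $G_{\varepsilon_i}$. It satisfies $x=\bar y(s)e_2+o(1)$ uniformly, so the projection equals $f(s)+o(1)$. Its endpoint therefore differs from $\beta_{\varepsilon_i}(\pi_i)$ by $o(\varepsilon_i)$ in the first coordinate and by $O(\varepsilon_i)$ in the others. By (7), this error can be corrected in time $o(\varepsilon_i)$. Hence $\limsup r_i\le\tau$.

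Now write $\dot x_i=f_i+u_i$ with measurable $f_i\in F(x_i)$ and $u_i\in U_{\varepsilon_i}$. All coordinates of $x_i$ other than the second are $O(\sqrt{\varepsilon_i})$. The $s$-derivative of the second is $\varepsilon_iu_i^2+O(\varepsilon_i)$.

Extend $x_i$ by a constant, and the other functions by zero, beyond $r_i$. Along a subsequence, $r_i\to r\le\tau$ and $x_i\to ye_2$ for a loop $y$ of duration $r$. We may also assume $\varepsilon_iu_i^2\rightharpoonup\dot y$ and $\varepsilon_i|u_i^2|\rightharpoonup\omega\ge|\dot y|$. On $[0,r_i]$, the definition of $U_\varepsilon$ gives
$$D_i:=H_F(x_i,e_1)+\rho(1-\varepsilon_i|u_i^2|)-\dot x_i^1\ \ge\ \rho\sqrt{\varepsilon_i}\sum_{j\ge3}|u_i^j|\ \ge0 .$$
Since $\int_0^{r_i}\dot x_i^1\,ds=S(\pi_i)$, we obtain
$$S(a,\tau)+\lim_i\int_0^{r_i} D_i\,ds=\int_0^r\big[W(y)+\rho(1-\omega)\big]ds\le J(y)\le S(a,r).$$
By Lemma 4.3(i), $r=\tau$ and equality holds throughout. So $y$ is maximizing, $\omega=|\dot y|$, and $D_i\to0$ in $L^1$. The stated limits follow, using $\varepsilon_i\|\dot x_i\|=\varepsilon_i|u_i^2|+O(\sqrt{\varepsilon_i})$. $\square$

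We return to the proposition. Define the *height* of an optimal trajectory to be its second coordinate at half of its duration. In Lemma 4.4 the heights converge to the point $z$ for which $y=y^z$.

Let $\Pi_\varepsilon^-$ be the set of $\pi\in\Pi$ that admit an optimal trajectory of height $\le0$, and define $\Pi_\varepsilon^+$ likewise with height $\ge0$. These sets cover $\Pi$, and they are closed by (P1) and Lemma 2.1. At $(\pm1,1)$ we have $|z\mp1|\le\frac12$. So, by Lemma 4.4, $(\pm1,1)\in\Pi_\varepsilon^\pm$ for small $\varepsilon$. Since $\Pi$ is connected, there exists $\pi_\varepsilon\in\Pi_\varepsilon^-\cap\Pi_\varepsilon^+$.

We claim that the pair associated with $\pi_\varepsilon$ has the required property for all small $\varepsilon$. Suppose instead that, along a sequence $\varepsilon_i\to0$, there are proximal subgradients $\theta_i$ of $T_{\varepsilon_i}(\alpha(\pi_{\varepsilon_i}),\cdot)$ at $\beta_{\varepsilon_i}(\pi_{\varepsilon_i})$.

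Passing to a subsequence, we may assume that $\pi_{\varepsilon_i}\to(a,\tau)$, and that two sequences of optimal trajectories converge as in Lemma 4.4 to maximizing loops $y^z$ and $y^{z'}$ with $z\le0\le z'$. By Lemma 4.3(iii), $z<0<z'$.

Lemma 2.2 and (7) give $\sigma_{U_{\varepsilon_i}}(\theta_i)\le2$, that is,
$$\rho|\theta_i^1|\le2,\qquad|\theta_i^2|\le2\varepsilon_i,\qquad|\theta_i^j|\le2\sqrt{\varepsilon_i}\quad(j\ge3).$$
So we may assume that $\theta_i^1\to b_1$ and $\theta_i^2/\varepsilon_i\to b_2$. The Lipschitz constant $L$ in Lemma 2.2 can be taken independent of $i$, and then $\eta(\varepsilon_is)/\varepsilon_i\to L(\tau-s)$.

Apply (2) with $w=f+\rho e_1$, where $f\in F(x_i)$ has maximal first coordinate, and pass to the limit. Pass also to the weak limit in (3). For both $y=y^z$ and $y=y^{z'}$, this gives
$$b_1(W(y(s))+\rho)\le1\quad\text{for all }s, \tag{9}$$
$$b_1\big[W(y)+\rho(1-|\dot y|)\big]+b_2\dot y\ge1-L(\tau-s)|b_1||\dot y|\quad\text{a.e.} \tag{10}$$

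Both loops wait for a positive time. On the waiting intervals, (9) and (10) yield
$$b_1(W(z)+\rho)=1=b_1(W(z')+\rho).$$
Hence $W(z)=W(z')$, and $b_1>0$ because $W(z)+\rho\ge W(a)+\rho>0$. By Lemma 4.3(ii), neither of $z,z'$ lies on the segment from $a$ to the other. Thus $z<a<z'$.

The two loops therefore end with velocities $+1$ and $-1$. Letting $s\uparrow\tau$ in (10) gives $b_1W(a)\pm b_2\ge1$, and so $b_1W(a)\ge1$. This contradicts (9) at $s=\tau$. $\square$

### 4.2. The classification

*Proof of Proposition 4.2.* Write $H=H_F$. On a line orthogonal to $p$, the width $H(\cdot,p)+H(\cdot,-p)$ is concave and nonnegative, hence constant. Both of its terms are therefore affine on that line. Consequently $H(\cdot,p)$ is affine on every hyperplane orthogonal to $p$.

*Step 1: the slopes agree on parallel hyperplanes.* Let $p\perp v$ be unit vectors. The number $H(x+v,p)-H(x,p)$ depends on $x$ only through $s=\langle p,x\rangle$; call it $\phi(s)$. Linear growth gives $|\phi|\le\gamma$.

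For $R>0$ put $q:=p+\frac sRv$ and $v':=v-\frac sRp$. Then $v'\perp q$ and $Rv=sp+Rv'$. Hence
$$\frac{H(Rv,q)}R=\frac{H(sp,q)}R+H(sp+v',q)-H(sp,q)\longrightarrow\phi(s)\quad\text{as }R\to\infty .$$
The left side is a convex function of $s$. Thus $\phi$ is convex and bounded on $\mathbb R$, so it is constant. We conclude that
$$H(x+v,p)-H(x,p)=\Psi(v,p)\quad\text{for all $x$ and all }v\perp p, \tag{11}$$
where $\Psi$ is linear in $v\in p^\perp$. Since the width is constant, $\Psi$ is odd in $p$.

*Step 2: the matrix $A$.* Let $D:=\operatorname{diam}F(0)$, and choose $f(x)\in F(x)$ maximizing $\langle x,\cdot\rangle$. If $\langle p,x\rangle\ge0$, write $p=cx+q$ with $c\ge0$ and $q\perp x$. Then
$$0\le H(x,p)-\langle p,f(x)\rangle\le H(x,q)+H(x,-q)=H(0,q)+H(0,-q)\le D\|p\| .$$
Together with (11), this gives
$$|\langle p,f(x+v)-f(x)\rangle-\Psi(v,p)|\le D\|p\|$$
whenever $v\perp p$ and $\langle p,x\rangle\ge0$. By oddness in $p$, the sign condition can be dropped.

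Define $g(x)$ as the limit of the bounded sequence $f(jx)/j$ along a fixed free ultrafilter on $\mathbb N$. Then $\|g(x)\|\le\gamma\|x\|$, and
$$\langle p,g(x+v)-g(x)\rangle=\Psi(v,p)\quad\text{for all $x$ and all }v\perp p .$$
Comparing with the case $x=0$, we see that $g(x+v)-g(x)-g(v)\in\mathbb Rv$. By symmetry, this vector also lies in $\mathbb Rx$. It therefore vanishes when $x$ and $v$ are independent.

If $x$ and $v$ are nonzero and parallel, choose $w\notin\mathbb Rx$. Then
$$g(x+v)+g(w)=g(x+v+w)=g(x)+g(v+w)=g(x)+g(v)+g(w).$$
So $g$ is additive and locally bounded. Hence $g(x)=Ax$ for a matrix $A$, and $\Psi(v,p)=\langle p,Av\rangle$.

*Step 3: the set $K$.* By (11), there is a function $k$ on $\mathbb R\times(\mathbb R^n\setminus\{0\})$ such that (4) holds. Evaluating at $x=sp/\|p\|^2$ shows that $k$ is continuous and positively homogeneous, with $|k(s,p)|\le C\|(s,p)\|$.

If $p_1,p_2$ are independent, then for any $s_1,s_2$ there is $x$ with $\langle p_i,x\rangle=s_i$. Sublinearity of $H(x,\cdot)$ then gives
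$$k(s_1+s_2,p_1+p_2)\le k(s_1,p_1)+k(s_2,p_2).$$
By continuity, this holds whenever $p_1$, $p_2$ and $p_1+p_2$ are nonzero. Together with the growth bound, it shows that $k$ is Lipschitz. So $k$ extends to a sublinear function on $\mathbb R^{1+n}$, which is the support function of a nonempty compact convex set $K$. Now (4) is equivalent to (1). $\square$

### 4.3. Proof of Theorem 1.2

Assume (d). Then $F+U$ is of homothetic type, with $K$ replaced by $K+(\{0\}\times U)$. So (a) follows from Theorem 3.1(b) and (F1), and (c) follows from Lemma 3.2.

Assertion (a) implies (b), by Lemma 2.1, (F1) and (F3). Assertion (b) implies (C), by Proposition 4.1, and (C) implies (d), by Proposition 4.2.

It remains to show that (c) implies (C). Let $x_1-x_0\perp p$, let $\bar x$ be the midpoint of $x_0$ and $x_1$, and choose $w_i\in F(x_i)$ with $\langle p,w_i\rangle=H_F(x_i,p)$. By (P2), the set attainable from $[x_0,x_1]$ at time $\delta$ contains points $x_i+\delta w_i+O(\delta^2)$. By (c), it contains a point $\bar x+\frac\delta2(w_0+w_1)+O(\delta^2)$.

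A trajectory from $[x_0,x_1]$ to this point stays within $O(\delta)$ of $\bar x$. Along it, $\langle p,\cdot\rangle$ starts at $\langle p,\bar x\rangle$ and increases by at most $\delta H_F(\bar x,p)+O(\delta^2)$. Hence $H_F(x_0,p)+H_F(x_1,p)\le2H_F(\bar x,p)$, and (C) follows by continuity. $\square$

## 5. Nowhere semiconvex minimal time functions

In this section $T_U:=T_{F+U}$ and $H^U:=H+\sigma_U$. We call $U$ *regular* if $\sigma_U$ is $C^\infty$ on $\{p\ne0\}$ and $D^2\sigma_U(p)$ is positive definite on $p^\perp$. Regular sets are dense in $\mathcal K$: approximate by a set with smooth support function [18, Section 3.4] and add a small ball.

For regular $U$, an *extremal* is a solution of
$$\dot x=H^U_p(x,p),\qquad\dot p=-H_x(x,p),\qquad p\ne0 .$$
The direction of $p$ is the unique outer normal direction to $F(x)+U$ at $H^U_p(x,p)$. Multiplying $p(0)$ by a positive constant does not change $x(\cdot)$.

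We use the Hamiltonian inclusion [4, Section 3.2]. It states that if a trajectory $x(\cdot)$ of $G$ maximizes a smooth function $g$ of the endpoint $x(r)$, with $x(0)$ and $r$ fixed, then there is an arc $p(\cdot)$ with $p(r)=\nabla g(x(r))$ and $(-\dot p,\dot x)\in\partial H_G(x,p)$ a.e. Here $\partial$ is Clarke's generalized gradient.

*Proof of Theorem 1.3.* Let $O\subset\mathbb R^{2n}$ be an open ball with rational center and radius whose closure misses the diagonal, and let $N\in\mathbb N$. Let $\mathcal C=\mathcal C(O,N)$ be the set of $U\in\mathcal K$ such that, on $O$, the function $T_U$ is bounded by $N$ and $N$-Lipschitz, and $T_U+N\|\cdot\|^2$ is convex.

If $T_U$ is semiconvex on some nonempty open set, then $U$ belongs to one of these countably many sets. It therefore suffices to prove that each $\mathcal C$ is closed with empty interior. The assertion on the epigraph then follows from (F2).

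Let $U_i\to U$ with $U_i\in\mathcal C$, and let $(\alpha,\beta)\in O$. By (P1), $T_U(\alpha,\beta)\le\liminf T_{U_i}(\alpha,\beta)\le N$. By (P2), there are $\beta_i\to\beta$ with $T_{U_i}(\alpha,\beta_i)\le T_U(\alpha,\beta)$. The common Lipschitz bound now gives
$$T_{U_i}\to T_U\quad\text{on }O. \tag{12}$$
Thus $\mathcal C$ is closed.

**Lemma 5.1.** *Let $U_0$ be a regular set in the interior of $\mathcal C$. There are a pair $(\alpha,q)$ satisfying (N) and a number $r>0$ such that, for every regular $U$ close enough to $U_0$, the extremal of $H^U$ starting at $(\alpha,q)$ is time-optimal on $[0,r]$.*

*Proof.* Let $U\in\mathcal C$ be regular and let $(\alpha,\beta)\in O$. Fix an optimal trajectory $x(\cdot)$, of duration $r$, and let $(\zeta,\theta)\in\partial_PT_U(\alpha,\beta)$. By Lemma 2.2, $H^U(\beta,\theta)=1$.

For large $C$, the point $\beta$ maximizes $\langle\theta,y\rangle-C\|y-\beta\|^2$ over $y\in\mathcal A^\alpha(r)$. The Hamiltonian inclusion gives an arc $p$ with $p(r)=\theta\neq0$ and $\|\dot p\|\le L\|p\|$. So $p$ never vanishes, and $(x,p)$ is an extremal. In particular, $\theta$ is determined by $\dot x(r)$ and the equation $H^U(\beta,\theta)=1$.

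The same argument for $-(F+U)$ shows that $\zeta$ is uniquely determined and nonzero, and that $x(\cdot)$ is the state component of the extremal starting at $(\alpha,-\zeta)$. By (F3), $T_U$ is $C^1$ on $O$. Define
$$\Theta_U(\alpha,\beta):=\Big(\alpha,\ -\frac{\nabla_\alpha T_U}{\|\nabla_\alpha T_U\|},\ T_U\Big)\in\mathbb R^n\times S^{n-1}\times(0,\infty).$$
If $\Theta_U(\alpha,\beta)=(\alpha,q,r)$, then the extremal from $(\alpha,q)$ is optimal on $[0,r]$ and ends at $\beta$. Hence $\Theta_U$ is a continuous injection between $2n$-dimensional manifolds. By invariance of domain, it is a homeomorphism onto an open set.

Condition (N) holds on a dense set and is invariant under positive scaling of $p$. So we can choose $(\alpha,q,r)=\Theta_{U_0}(\alpha,\beta)$ with $(\alpha,q)$ satisfying (N). As regular sets $U$ tend to $U_0$, (12) and (F3) show that $\Theta_{U_0}^{-1}\circ\Theta_U$ tends to the identity, uniformly on a small closed ball centered at $(\alpha,\beta)$. By Brouwer's fixed point theorem, this map eventually takes the value $(\alpha,\beta)$. Thus $(\alpha,q,r)\in\Theta_U(O)$. $\square$

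Suppose that $\mathcal C$ has nonempty interior. Choose $U_0$, $\alpha$, $q$, $r$ as in the lemma, and let $(x,p)$ be the extremal of $H^{U_0}$ from $(\alpha,q)$. We shall construct regular sets tending to $U_0$ for which an initial piece of $(x,p)$ is still an extremal but is no longer optimal.

*Step 1: the perturbation.* By (N), we can fix $t_1\in(0,r)$ such that $p/\|p\|$ embeds a neighborhood of $[0,t_1]$ in the sphere. We can also arrange that there is a smooth unit vector field $v(t)$, orthogonal to $p(t)$ and $\dot p(t)$, with
$$\langle H_{xx}v,v\rangle\ge c_0>0\quad\text{on }[0,t_1].$$
Using a tubular neighborhood in the sphere, choose a function $Y$, smooth on $\{p\ne0\}$ and positively homogeneous of degree one, with $Y(p(t))=0$ and $\nabla Y(p(t))=v(t)$ on $[0,t_1]$. For $0<\mu<1$ put
$$\sigma_\mu(p):=\sigma_{U_0}(p)+\mu\Big(\sqrt{\mu^4\|p\|^2+Y(p)^2}-\mu^2\|p\|\Big).$$

The square root is the norm of $Z:=(\mu^2p,Y(p))$, so its Hessian is at least $(Y/\|Z\|)D^2Y$. Hence $D^2\sigma_\mu\ge D^2\sigma_{U_0}-C\mu I$ on the unit sphere. For small $\mu$, the function $\sigma_\mu$ is therefore the support function of a regular set $U_\mu$. Also $U_\mu\to U_0$, since $0\le\sigma_\mu-\sigma_{U_0}\le\mu|Y|$.

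At the points $p(t)$, $0\le t\le t_1$, we have
$$\nabla\sigma_\mu=\nabla\sigma_{U_0},\qquad D^2\sigma_\mu=D^2\sigma_{U_0}+\frac{vv^T}{\mu\|p\|}. \tag{13}$$
Thus $(x,p)$ is an extremal of $H^{U_\mu}$ on $[0,t_1]$. By Lemma 5.1, it is optimal on this interval for all small $\mu$.

*Step 2: a variation.* Let $P(t)$ be the Jacobian of $H_p$ with respect to $x$ at $(x(t),p(t))$. For $\psi\in C_c^\infty(0,t_1)$, let $\xi$ solve
$$\dot\xi=P\xi+\dot\psi v,\qquad\xi(0)=0 .$$
Euler's identity gives $P^Tp=H_x=-\dot p$, so $\langle p,\xi\rangle\equiv0$.

The function $\xi_1:=\xi-\psi v$ solves $\dot\xi_1=P\xi_1+\psi(Pv-\dot v)$ with $\xi_1(0)=0$. Hence $\psi\mapsto\xi_1$ is a compact operator from $L^2$ to $C[0,t_1]$. The functions $\psi$ for which $\xi(t_1)=0$ form an infinite-dimensional space. Along an $L^2$-orthonormal sequence in this space, $\xi_1\to0$ uniformly, so $\int_0^{t_1}\langle H_{xx}\xi,\xi\rangle\ge c_0-o(1)$. Fix $\psi$ for which $\xi(t_1)=0$ and this integral is positive.

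Now fix $\mu$ so small that Step 1 applies and the function
$$Q:=\tfrac12\big(\langle H_{xx}\xi,\xi\rangle-\mu\|p\|\dot\psi^2\big)$$
has positive mean $\bar Q$ on $[0,t_1]$. Put
$$b(t):=\int_0^t(Q-\bar Q),\qquad d:=\varepsilon\xi+\varepsilon^2b\,\frac p{\|p\|^2},\qquad x_\varepsilon:=x+d .$$
The arc $x_\varepsilon$ has the same endpoints as $x$ on $[0,t_1]$. Moreover $\langle p,d\rangle=\varepsilon^2b$ and $\dot d-Pd=\varepsilon\dot\psi v+O(\varepsilon^2)$.

*Step 3: the varied arc can be run faster.* Let $w\perp p(t)$ be small. Taylor's formula, the extremal equations and (13) give, uniformly in $t$ and up to an error $O((\varepsilon+\|w\|)^3)$,
$$\begin{aligned}
H^{U_\mu}(x_\varepsilon,p+w)-\langle p+w,\dot x_\varepsilon\rangle
&=-\frac d{dt}\langle p,d\rangle+\frac12\langle H_{xx}d,d\rangle-\langle w,\dot d-Pd\rangle+\frac12\langle H^{U_\mu}_{pp}w,w\rangle\\
&=\varepsilon^2\bar Q+\frac{\big(\langle w,v\rangle-\varepsilon\mu\|p\|\dot\psi\big)^2}{2\mu\|p\|}+\frac12\langle H^{U_0}_{pp}w,w\rangle .
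\end{aligned}$$
The last line is at least $\varepsilon^2\bar Q+c\|w\|^2$ for some $c>0$. So the left side is positive for all small $\varepsilon>0$ and all $w\perp p(t)$ in a fixed small ball.

For unit vectors $p'$ outside the corresponding neighborhood of $p(t)/\|p(t)\|$, the quantity $H^{U_\mu}(x,p')-\langle p',\dot x\rangle$ has a positive lower bound, by uniqueness of the normal and compactness. It stays positive when $x$ is replaced by $x_\varepsilon$ and $\varepsilon$ is small.

Therefore $\dot x_\varepsilon(t)\in\operatorname{int}(F(x_\varepsilon(t))+U_\mu)$ for every $t\in[0,t_1]$. By compactness, $t\mapsto x_\varepsilon((1+\nu)t)$ is a trajectory of $F+U_\mu$ for some $\nu>0$. It joins $x(0)$ to $x(t_1)$ in time less than $t_1$, which contradicts Step 1. $\square$

*Proof of Corollary 1.4.* Both multifunctions satisfy (SH), and both Hamiltonians are smooth on $\{p\ne0\}$. We check (N).

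(i) Here $H_{xx}$ is positive definite for $p\ne0$. For fixed $p$, the map
$$x\mapsto H_x=A^Tp+\delta\|p\|\frac{x}{\sqrt{1+\|x\|^2}}$$
is a diffeomorphism onto an open ball. So $p$ and $H_x$ are independent on a dense set. Since $n\ge3$, some nonzero $v$ is orthogonal to both.

(ii) Put $g(x):=x^1+x^2x^3$, and let $p^4\ne0$. Then $H_x=\delta p^4(1+g^2)^{-1}\nabla g$ is nonzero and has zero fourth coordinate, so it is independent of $p$. Take $v^2=1$, $v^3=\operatorname{sign}p^4$ and $v^j=0$ for $j\ge5$. Choose $v^1$ so that $v\perp\nabla g$, and then $v^4$ so that $v\perp p$. This gives $\langle H_{xx}v,v\rangle=2\delta|p^4|/(1+g^2)>0$. $\square$
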